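# Sensor Decisions without Calibration: Exact Memory Frontiers under Fixed and Changing Dependence

Claude

*Autonomous unpublished manuscript*

Technical note, January 2027

Written by an AI system. Not peer reviewed.

## Abstract

A recent addendum studies a controller that buys up to two reference readings with unknown dependence. There, approaching the known-law coverage $3/4$ within a margin $\Delta$ takes order $\Delta^{-2}$ paid calibration episodes. We ask how much memory lets a controller omit calibration and meet the same targets as long-run averages. First, when the dependence may change adversarially, we find the least number of memory states in closed form for every coverage target. Sixteen states are necessary and sufficient for coverage $.7499$. Second, for a fixed unknown law, the least number is $(1+o(1))c^{-1}\log(1/\Delta)$, where $c$ is an explicit elliptic integral. This holds even at the exact worst-law oracle budget, which no fixed calibration sample can certify. In both settings the primary readings strictly reduce the leading constant. The fixed-law proof determines the exact geometric rate at which any rational function, positive on an interval, is approximated by ratios of polynomials with nonnegative coefficients. It therefore also gives the optimal error exponent of randomized finite automata for the rational coins, such as $2p$, that Mossel and Peres showed cannot be simulated exactly.

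## 1. Purpose and relation to earlier work

The addendum [1] compares a frozen policy with one that knows the dependence parameter $t\in\Theta=[0,1/25]$. Their best coverages are $11/16$ and $3/4$. It approaches the second value through paid training, and excludes changing dependence and learning during deployment.

Its model suggests another route. Suppose a controller always buys one reference, sometimes buys the second, and abstains exactly when they disagree. Whatever $t$ is, its error probability equals $1/5$ minus half its abstention probability. It can therefore regulate an error it never sees by regulating its own abstentions. Doing so requires memory between episodes, and we determine how much.

Feedback regulation of a long-run rate is established practice, for example in adaptive conformal inference [2]. For $S$-state machines, Hellman and Cover [3] found the optimal error in testing two simple hypotheses. Leighton and Rivest [4] showed that the optimal mean squared error in estimating a bias has order $1/S$; see [5] for later work. Estimating $t$ to accuracy $\Delta$ in that sense takes order $\Delta^{-2}$ states, exponentially more than our controllers use.

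Mossel and Peres [6] characterized the coins that finite automata simulate exactly. The subsequent papers [7,8] also concern exact simulation. For rational approximation with nonnegative coefficients, Newman and Reddy [9] solved the case of $x^n$, and Borwein [10] proved general upper bounds. Theorem 4 gives matching upper and lower exponents for every rational target that is positive on the interval and has no exact representation.

## 2. Model and long-run contract

### 2.1 One episode

We keep the episode of [1]. The target $\theta$ is a fair bit. Two compulsory primary readings $C,P$ come from a sensor whose hidden current mode is $m\in\{\mathsf H,\mathsf R,\mathsf U\}$. The controller may then buy $Q_1$, and after it $Q_2$, before reporting or abstaining. Each reference errs with probability $1/5$, and both err with probability $t$. The reference errors are independent of the target and the primary sensor.

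Fix $0\le l<u\le1/25$ and suppose $t\in[l,u]$. The references disagree with probability

$$q=2/5-2t\in[q_0,q_1],\qquad 8/25\le q_0<q_1\le2/5.$$

We use two facts about the primary sensor from [1, Proposition 1 and the proof of Theorem 3].

- In mode $\mathsf U$, the pair $(C,P)$ is uniform and independent of $\theta$ and the reference errors.
- The records $(C,P,Q_1,Q_2)$ form three categories $D,-,+$, where $D$ is disagreement. The law is uniform within each category. With $\kappa=481/625$,

$$p_D=q,\qquad p_-=(\kappa-q)/2,\qquad p_+=p_-+1-\kappa. \tag{1}$$

For an episode policy $\varphi$, let $C_m(t;\varphi)$, $E_m(t;\varphi)$ and $N_m(t;\varphi)$ be its acceptance probability, wrong-report probability and expected reference count, conditional on mode $m$. At accepted error $1/10$ and known $t$, coverage $\gamma$ is attainable exactly when $\gamma\le3/4$. The least worst-mode reference count is then $(4\gamma/3)(1+1/(4q))$ [1, (9)]. The worst-law oracle budget is therefore

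$$b_{\rm or}(\gamma)=\frac{4\gamma}{3}\Big(1+\frac1{4q_0}\Big), \tag{2}$$

which equals $19\gamma/8$ on $\Theta$.

### 2.2 Controllers with memory

An $S$-state controller assigns an episode policy $\varphi_i$ to each state $i$. Its next state depends on its current state, acquired readings and fresh private coins, through a time-invariant rule. It has no labels and no clock. Write $I_j$ for its state in episode $j$.

Given $\gamma>0$ and $0\le b\le2$, we require that almost surely, for every mode $m$,

$$\liminf_{H\to\infty}\langle C_m-10E_m\rangle_H\ge0,\qquad \liminf_{H\to\infty}\langle C_m\rangle_H\ge\gamma,\qquad \limsup_{H\to\infty}\langle N_m\rangle_H\le b. \tag{LC}$$

Here $\langle C_m\rangle_H=H^{-1}\sum_{j\le H}C_m(t_j;\varphi_{I_j})$, and similarly for the other quantities. By the strong law for bounded martingale differences, one may equivalently use realized frequencies among the episodes of mode $m$.

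Let $S_{\rm fix}(\gamma,b)$ be the least $S$ for which one controller satisfies (LC) under every constant $t_j=t\in[l,u]$.

Let $S_{\rm var}(\gamma)$ be the least $S$ when $t_j\in[l,u]$ may be any function of the past, including $I_j$. For this second quantity the budget is unrestricted, so $b=2$. Either minimum is infinite if no controller exists.

## 3. Policies and transitions in one coordinate

For $0\le w\le s\le1$, the *simple policy* $(s,w)$ abstains immediately with probability $1-s$ and reports $Q_1$ with probability $s-w$. With probability $w$ it buys both references and reports only on agreement. In every mode,

$$C_m=s-qw,\qquad C_m-10E_m=4qw-s,\qquad N_m=s+w. \tag{3}$$

**Proposition 1 (domination by a simple policy).** Every episode policy has weights $0\le w\le s\le1$, independent of $t$, such that

$$C_{\mathsf U}\le s-qw,\qquad C_{\mathsf U}-10E_{\mathsf U}\le4qw-s.$$

*Proof.* In mode $\mathsf U$, the triple $(C,P,Q_1)$ is uniform and independent of the reference errors. Let $a_0,x$ be the probabilities of accepting after zero and one references. Let $y,v$ be the probabilities of buying both with the intention of accepting agreement and disagreement, respectively. These numbers do not depend on $t$. As in [1, (6)], taking the smallest possible error at each leaf gives

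$$C_{\mathsf U}=a_0+x+(1-q)y+qv,\qquad E_{\mathsf U}\ge a_0/2+x/5+(1/5-q/2)y+qv/2.$$

Hence $C_{\mathsf U}-10E_{\mathsf U}\le-4a_0-x-y+4q(y-v)$. Take $s=a_0+x+\max(y,v)\le1$ and $w=\max(y-v,0)$. Both claims follow, using $4q\ge1$ when $v>y$. □

Put

$$\rho=4\kappa-1,\qquad z=\frac{\kappa-q}{\rho q},\qquad \xi=\frac{\rho q}{\kappa}=\frac1{z+1/\rho}.$$

Then

$$p_D=\kappa\xi/\rho,\qquad p_-=\kappa\xi z/2,\qquad 4q-1=\xi(1-z). \tag{4}$$

The parameter range becomes $z\in[\alpha,\beta]\subset(0,1)$, where $\alpha=z(q_1)$ and $\beta=z(q_0)$.

**Proposition 2 (form of the memory chain).** Every controller has transition probabilities

$$P_{ij}(z)=\xi\,(a_{ij}+za'_{ij}),\qquad a_{ij},a'_{ij}\ge0. \tag{5}$$

For lower bounds on $S_{\rm fix}$ or $S_{\rm var}$, the chain may be assumed irreducible. At constant $z$, its stationary probabilities are then proportional to polynomials $T_i(z)$ with nonnegative coefficients and degree at most $S-1$.

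*Proof.* Given the full potential record, a transition has a probability independent of $t$. By (1), (4) and $1=\xi(z+1/\rho)$, each record probability is a nonnegative combination of $\xi$ and $\xi z$. This proves (5).

The transition graph consequently does not depend on $t$. Any reachable closed class is entered with positive probability. Since (LC) holds almost surely, the restriction to that class also satisfies it.

By the Markov chain tree theorem [4], the stationary weight of $i$ is proportional to the sum, over spanning trees directed toward $i$, of the products of their $S-1$ transition probabilities. Cancel the common factor $\xi^{S-1}$. □

## 4. Exact memory frontier under changing dependence

**Theorem 3 (least number of states).** Put $\varepsilon=3-4\gamma$. If $\varepsilon\ge q_1/q_0-1$, then $S_{\rm var}(\gamma)=1$. If $\varepsilon\le0$, then $S_{\rm var}(\gamma)=\infty$. Otherwise

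$$S_{\rm var}(\gamma)=1+\Big\lceil\frac{\log Y}{\log M}\Big\rceil,\qquad Y=\frac{(4q_0-1)(q_1-q_0)(1+\varepsilon)}{q_0\,\varepsilon\,(4q_1-1-\varepsilon)},\qquad M=\frac{1-\varepsilon/\rho}{\beta(1+\varepsilon)}. \tag{6}$$

*Proof.* The simple policy $(1,1/(4q_0))$ settles the first case. The second follows from (6) by letting $\varepsilon\downarrow0$.

Assume $0<\varepsilon<q_1/q_0-1$, so that $\varepsilon<1/4$. Define

$$d(z)=1-\varepsilon/\rho-(1+\varepsilon)z,\qquad \Phi(\lambda)=\frac{(1-\varepsilon/\rho)\lambda-(1-\beta)}{\beta(1+\varepsilon)},\qquad \tau=\frac{1-\beta}{d(\alpha)}.$$

On $[\alpha,\beta]$ we have $\xi d(z)=4q-1-\varepsilon>0$. Thus $\Phi$ has slope $M>1$ and fixed point $\lambda_*=(1-\beta)/d(\beta)>1$. The assumption on $\varepsilon$ gives $\tau<1$, and

$$\Phi(\lambda)>(\alpha/\beta)\lambda\quad\Longleftrightarrow\quad\lambda>\tau. \tag{7}$$

Let $\lambda_0=1$ and $\lambda_{k+1}=\Phi(\lambda_k)$, so $\lambda_k=\lambda_*-M^k(\lambda_*-1)$. Let $n\ge1$ be the first index with $\lambda_n\le\tau$. By (7), $\lambda_n>0$. Also

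$$\frac{\lambda_*-\tau}{\lambda_*-1}=\frac{(1-\beta)(1+\varepsilon)(\beta-\alpha)}{\varepsilon(\beta+1/\rho)\,d(\alpha)}=Y.$$

It remains to prove that $S_{\rm var}=n+1$.

For the lower bound, take an irreducible controller satisfying (LC). With the weights of Proposition 1, put

$$\sigma_i(z)=4qw_i-s_i,\qquad \chi_i(z)=4(s_i-qw_i-\gamma).$$

Both have nonnegative stationary mean whenever the adversary assigns a value $z_i\in\{\alpha,\beta\}$ to each state.

We use the average-reward optimality equation [11, Section 8.4]. In a finite decision process whose stationary rules all give irreducible chains, there is a potential for which, at every state, the minimum over actions of reward plus expected potential increment equals the least stationary mean reward. Applying it to each reward gives $h,g$ with

$$\sigma_i(z)+\sum_jP_{ij}(z)(h_j-h_i)\ge0,\qquad \chi_i(z)+\sum_jP_{ij}(z)(g_j-g_i)\ge0. \tag{8}$$

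After division by $\xi$ these expressions are affine in $z$, so (8) holds throughout $[\alpha,\beta]$.

Let $J_i$ be the closed interval of $\lambda\in[0,1]$ on which state $i$ maximizes $h_i+\lambda g_i$. Suppose $\lambda,\lambda'\in J_i$ and $0<(\alpha/\beta)\lambda\le\lambda'\le\lambda$. Then $z'=\beta\lambda'/\lambda$ lies in $[\alpha,\beta]$.

Divide each inequality in (8) by its $\xi$. Add the first at $\beta$ to $\lambda$ times the second at $z'$. The transition terms become

$$\sum_ja_{ij}\big[h_j-h_i+\lambda(g_j-g_i)\big]+\beta\sum_ja'_{ij}\big[h_j-h_i+\lambda'(g_j-g_i)\big]\le0.$$

In the reward terms, $w_i$ has coefficient $(1-\lambda)4\kappa/\rho\ge0$, so we may raise it to $s_i$. Both rewards then increase with $s_i$, so we may set $s_i=1$. This leaves $0\le1-\beta-\lambda d(z')$, which says $\lambda'\ge\Phi(\lambda)$.

By (7), it follows that $\min J_i\ge\Phi(\lambda)$ whenever $J_i$ contains some $\lambda>\tau$. The upper envelope of $S$ lines has at most $S$ pieces. Choose $1=x_0\ge\dots\ge x_S=0$ with each $[x_{k+1},x_k]$ inside one $J_i$. Induction gives $x_k\ge\lambda_k>0$ for $k\le\min(n,S)$. Hence $S\ge n+1$.

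For attainment, use states $0,\dots,n$ and put $w_0=(1+\varepsilon)/(4\kappa)$. State $0$ uses the simple policy $(1,w_0)$, and all other states use $(1,1)$. The state changes only after both references are bought:

- On category $-$, state $0$ moves up one step. States $1,\dots,n-1$ do so with probability $w_0$.
- On category $D$, states $1,\dots,n-1$ move down one step with probability $(\rho-\varepsilon)/(8\kappa)$. State $n$ does so with probability $\rho d(\alpha)/(8\kappa)$.

By (4), the overall upward probability is $\xi(1+\varepsilon)z/8$. The downward probability is $\xi(1-\varepsilon/\rho)/8$ in the interior and $\xi d(\alpha)/8$ at $n$.

Take $h_k=8(\lambda_1+\dots+\lambda_k)$ and $g_k=-8k$. Divided by $\xi$, the two left sides of (8) are:

| State | First expression | Second expression |
|---|---|---|
| $k<n$ | $(1-z/\beta)\,[1-(1-\varepsilon/\rho)\lambda_k]$ | $0$ |
| $k=n$ | $1-z-\lambda_nd(\alpha)$ | $d(\alpha)-d(z)$ |

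All four entries are nonnegative. Sum (8) along a trajectory. The potential increments telescope, apart from bounded martingale differences whose average tends to zero. Together with (3), this gives (LC) in every mode. □

On $\Theta$, the constants in (6) are

$$Y=\frac{7(1+\varepsilon)}{20\varepsilon(3-5\varepsilon)},\qquad M=\frac{10392-5000\varepsilon}{7025(1+\varepsilon)}.$$

Coverages $11/16$, $.70$, $.74$, $.749$ and $.7499$ require exactly $1,2,5,10$ and $16$ states. The first value is the memoryless frontier of [1]. On every interval, with $\Delta=3/4-\gamma\downarrow0$,

$$S_{\rm var}(\gamma)=\frac{\log(1/\Delta)}{\log(1/\beta)}+O(1). \tag{9}$$

## 5. Memory lower bounds and attainable rates under a fixed law

### 5.1 Nonnegative coefficients yield a harmonic-measure problem

At coverage $3/4$, the ratio of single to double purchases must be $4q-1$. Proposition 2 permits only ratios of polynomials with nonnegative coefficients, whereas $4q-1$ changes sign at $z=1$. We measure this obstruction for a general target.

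Let $F$ be a real rational function, finite and positive on $[\alpha,\beta]$, where now $0<\alpha<\beta<\infty$ are arbitrary. Put

$$e_n(F)=\inf_{P,Q}\ \max_{[\alpha,\beta]}|P/Q-F|,$$

over polynomials of degree at most $n$ with nonnegative coefficients and $Q\ne0$.

Let $(r,R)\subseteq(0,\infty)$ be the largest interval around $[\alpha,\beta]$ containing no zero or pole of $F$. Pólya's theorem states that a polynomial positive on $[0,\infty)$ has nonnegative coefficients after multiplication by a large power of $1+z$; see [6, Section 2.3]. So if $(r,R)=(0,\infty)$, then $e_n(F)=0$ for large $n$.

Otherwise set

$$\Omega=\{z\in\mathbb C:r<|z|<R\}\setminus[\alpha,\beta],$$

adjoining $0$ if $r=0$ and $\infty$ if $R=\infty$. Let $\omega$ be harmonic in $\Omega$, equal to $1$ on $[\alpha,\beta]$ and $0$ on the boundary circles. Using derivatives along the positive axis, define

$$\Lambda_+=-R\,\omega'(R),\qquad \Lambda_-=r\,\omega'(r),\qquad \Lambda=\Lambda_++\Lambda_-.$$

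An absent circle contributes zero. A present circle contributes a positive number, by Hopf's lemma. Write $\mathcal E(x)=x^{1/3}(\log x)^{2/3}$.

**Theorem 4 (exact approximation exponent).** If $(r,R)\ne(0,\infty)$, then $e_n(F)>0$ for every $n$, and

$$\log\frac1{e_n(F)}=\frac n\Lambda+O(\mathcal E(n)). \tag{10}$$

When $(r,R)=(0,1)$, put $A=(1+\alpha)/(1-\alpha)$ and $B=(1+\beta)/(1-\beta)$. Then

$$\frac1\Lambda=\frac2B\,\mathbf K(A/B),\qquad \mathbf K(k)=\int_0^{\pi/2}\frac{d\phi}{\sqrt{1-k^2\sin^2\phi}}. \tag{11}$$

*Proof.* The problem is invariant under $z\mapsto1/z$, so assume $R<\infty$. When $r=0$, omit all statements about the inner circle and negative powers. Constants $C$ depend only on $F,\alpha,\beta$.

We need three properties of $\omega$:

$$\omega(z)\le\omega(|z|),\qquad 1-\omega(z)\le C\operatorname{dist}(z,[\alpha,\beta])^{1/2}, \tag{12}$$

$$\omega(Re^{-\zeta})=\Lambda_+\operatorname{Re}\zeta+O(|\zeta|^3)\qquad(\operatorname{Re}\zeta\ge0,\ \zeta\to0). \tag{13}$$

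For the first, reflect across the line through $0$ that exchanges $z$ and $|z|$. On the side containing the slit, $\omega$ minus its reflection is harmonic with nonnegative boundary values. For the second, the maximum principle bounds $1-\omega$ by a multiple of the Green function of the slit's complement with pole at infinity. For the third, Schwarz reflection makes the left side of (13) odd in $\operatorname{Re}\zeta$. It is even in $\operatorname{Im}\zeta$, so its quadratic terms vanish. The analogous expansion holds for $\omega(re^\zeta)$ with $\Lambda_-$.

*Lower bound on the error.* Write $F=p/d$ in lowest terms. Suppose $|P/Q-F|\le e^{-L}$ on $[\alpha,\beta]$, with $n$ and $L$ large. Put $Z=P+Q$.

The function $\log Z(e^x)$ is convex, with slopes in $[0,n]$. Let $\ell$ be its chord between $\log r$ and $\log R$, extended linearly, and let $\nu$ be its slope. If $r=0$, take $\ell=\log Z(R)$ and $\nu=0$.

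Nonnegativity of the coefficients gives $|dP-pQ|\le CZ(|z|)$ for $|z|\le2R$. On the slit, $|dP-pQ|\le Ce^{-L}Z$. For a suitable constant, the subharmonic function

$$V(z)=\log|dP-pQ|(z)-\ell(\log|z|)-C$$

is therefore at most $0$ on the circles and at most $-L$ on the slit. The maximum principle and the slope bounds give

$$V(z)\le\begin{cases}-L\,\omega(z),&z\in\Omega,\\ (n-\nu)\log(|z|/R),&R\le|z|\le2R,\\ \nu\log(r/|z|),&r/2\le|z|\le r.\end{cases} \tag{14}$$

We claim that $V\ge-C\log n$ at $R$ or at $R'=Re^{-1/n}$. Suppose $R$ is a zero of $F$; for a pole, exchange $(p,P)$ and $(d,Q)$. Then $n^{-C}\le F(R')\le1$. Writing $y=P/Q$, we have $y(R')\le e\,y(R)$. Thus either $y(R)\ge F(R')/(2e)$ or $y(R')\le F(R')/2$. At one of the two points,

$$\frac{|dP-pQ|}{Z}=\frac{|d|\,|y-F|}{1+y}\ge n^{-C}.$$

At both points $\log Z\ge\log Z(R)-1\ge\ell-1$. This proves the claim.

Put $\delta=(\log n/n)^{1/3}$. Average $V(Re^{-\zeta})$ over the circle of radius $\delta$ centered at the point $\zeta\in\{0,1/n\}$ just found. The positive part of $\operatorname{Re}\zeta$ has mean at least $\delta/\pi$, and its negative part has mean at most $\delta/\pi$. The submean inequality, (13) and (14) give

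$$-C\log n\le\frac\delta\pi\,(n-\nu-L\Lambda_+)+CL\delta^3.$$

After $z\mapsto1/z$, the same argument gives this inequality with $\nu-L\Lambda_-$ in parentheses. Adding them,

$$L\Lambda\le n+CL\delta^2+C\delta^{-1}\log n.$$

Hence $L=O(n)$, and then $L\le n/\Lambda+C\mathcal E(n)$. Since $e_n$ is nonincreasing, it is positive for every $n$.

*Upper bound on the error.* Factor $F=F_+p_0/d_0$, where $F_+$ is finite and positive on $(0,\infty)$. Here $p_0,d_0$ are products of factors $1-z/x$ with $x\ge R$ and $1-x/z$ with $0<x\le r$. By Pólya's theorem, $F_+$ is represented exactly at a bounded cost in degree.

Put $G(z)=[(1-z/R)(1-r/z)]^{-1}$. Its Laurent coefficients in $r<|z|<R$ are proportional to

$$v_j=R^{-j}\quad(j\ge0),\qquad v_j=r^{|j|}\quad(j<0).$$

Each factor of $p_0$ or $d_0$, multiplied by $G$, has nonnegative coefficients and a positive constant term. Fix $N$ greater than the total number of factors. Both $p_0G^N$ and $d_0G^N$ then have the form

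$$\Psi(z)=\sum_jc_jz^j,\qquad v_j/C\le c_j\le C(1+|j|)^Nv_j. \tag{15}$$

The lower estimate uses one spare factor $G$. The upper estimate is Cauchy's inequality on a circle at distance of order $1/|j|$ from the boundary.

For large $L$, put $\delta=(\log L/L)^{1/3}$ and

$$n_\pm=\lceil L\Lambda_\pm+C_1\delta^{-1}\log L\rceil,\qquad J=\{-n_-,\dots,n_+\},$$

with $C_1$ to be chosen. We claim that $\Psi$ is within $e^{-L}$ on $[\alpha,\beta]$ of a sum $\sum_{j\in J}c'_jz^j$ with $0\le c'_j\le2c_j$.

These sums form a compact convex set. By Hahn–Banach separation, it suffices to prove

$$\sum_{j\notin J}c_j|\mu_j|\le\sum_{j\in J}c_j|\mu_j|+e^{-L}\|\mu\| \tag{16}$$

for every signed measure $\mu$ on $[\alpha,\beta]$, where $\mu_j=\int x^j\,d\mu$. Normalize so that $\sum_jc_j|\mu_j|+e^{-L}\|\mu\|=1$. We must show that the left side of (16) is at most $1/2$.

The transform

$$\widehat\mu(z)=\int\frac{z}{z-x}\,d\mu(x)$$

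equals $\sum_{j\ge0}\mu_jz^{-j}$ for $|z|>\beta$ and $-\sum_{j<0}\mu_jz^{-j}$ for $|z|<\alpha$. By (15), its modulus is at most $C$ on the boundary circles. At distance $L^{-2}$ from the slit its modulus is at most $CL^2e^L$, while $L\omega\ge L-C$ by (12). Outside that neighborhood of the slit, the maximum principle gives

$$\log|\widehat\mu|\le L\omega+C\log L\qquad\text{in }\Omega.$$

Apply Cauchy's inequality on $|z|=Re^{-\delta}$ and $|z|=re^\delta$. Using (12), (13) and $L\delta^3=\log L$, we obtain

$$v_j|\mu_j|\le L^C\exp\{-\delta(|j|-L\Lambda_\pm)\},$$

with the sign matching that of $j$. By (15), the sum outside $J$ is at most $L^{C-C_1}$ for all large $L$, where $C$ does not depend on $C_1$. Taking $C_1=C+1$ proves (16).

Divide the approximant of $p_0G^N$ by that of $d_0G^N$, clear negative powers, and multiply by $F_+$. Since $d_0G^N$ is bounded away from zero on $[\alpha,\beta]$, the error is $O(e^{-L})$. The degree is at most $L\Lambda+O(\mathcal E(L))$. This proves (10).

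*The constant.* The map $y=(1+z)/(1-z)$ sends the slit unit disc to the right half-plane minus $[A,B]$. The Schwarz–Christoffel integral

$$I(y)=\int_y^\infty\frac{dx}{\sqrt{(x^2-A^2)(x^2-B^2)}}$$

maps the first quadrant to a rectangle, taking the imaginary axis and $[A,B]$ to its vertical sides. By symmetry, $\omega=I(y)/I(B)$ for $y\ge B$. As $z\uparrow1$, we have $I(y)\sim1/y\sim(1-z)/2$. Hence $1/\Lambda=2I(B)$, and the substitution $x=B/\sin\phi$ gives (11). □

### 5.2 Complete memory classification

Return to the sensor interval $[\alpha,\beta]$, and put

$$F(z)=4q-1=\frac{\rho(1-z)}{1+\rho z},\qquad c=\frac2B\,\mathbf K(A/B).$$

**Theorem 5 (fixed-law feasibility and leading constant).**

1. If $\gamma\ge3/4$ or $b<b_{\rm or}(\gamma)$, then $S_{\rm fix}(\gamma,b)=\infty$.
2. Otherwise $S_{\rm fix}(\gamma,b)$ is finite. As $\Delta=3/4-\gamma\downarrow0$, uniformly over $b_{\rm or}(\gamma)\le b\le2$,

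$$S_{\rm fix}(\gamma,b)=\frac{\log(1/\Delta)}{c}+O\big(\mathcal E(\log(1/\Delta))\big). \tag{17}$$

*Proof.* A stationary mixture of episode policies is itself an episode policy. Thus (2) excludes $b<b_{\rm or}(\gamma)$.

For an irreducible $S$-state controller, use Propositions 1 and 2 to form

$$X=\sum_i(s_i-w_i)T_i,\qquad W=\sum_iw_iT_i,\qquad Z=\sum_iT_i.$$

On $[\alpha,\beta]$, the risk and coverage conditions give

$$FW-X\ge0,\qquad 4\gamma Z\le3(X+W)-(FW-X).$$

Since $X+W\le Z$, we get $FW-X\le4\Delta Z$. Since $X+W\le4qW$, we get $\gamma Z\le3qW\le6W/5$. Therefore

$$0<e_{S-1}(F)\le\frac{24\Delta}{5\gamma}.$$

This excludes $\gamma\ge3/4$ and, with Theorem 4, proves the lower bound in (17).

For attainment, take $n$ large. By a small perturbation, choose $P,Q$ of degree $n$, with all coefficients positive, such that $|P/Q-F|\le2e_n(F)$. We first correct this ratio so that the budget is met exactly.

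On $[\alpha,\beta]$, the polynomial $(1+\rho z)P-\rho(1-z)Q$ is $O(e_nQ)$, and $0\le Q'/Q\le n/\alpha$. So $Q$ varies by a bounded factor on subintervals of length $1/n$. Markov's inequality states that $\|T'\|\le2k^2\|T\|/h$ for a degree-$k$ polynomial on an interval of length $h$. Applying it on these subintervals gives

$$\Big|\frac d{dz}\log\frac P{FQ}\Big|\le\epsilon_n:=Cn^3e_n(F)\qquad\text{on }[\alpha,\beta].$$

For $0<x\le1/4$, the logarithmic derivative of $(1+2xz)/(1+xz)$ lies in $[x/2,x]$ on $[0,1]$. Define

$$X_*=k_*(1+4\epsilon_nz)P,\qquad W_*=(1+2\epsilon_nz)Q,\qquad s(z)=s_*\,\frac{1+4\epsilon_nz}{1+8\epsilon_nz}.$$

Choose the positive constants so that $X_*/W_*=F$ and $s=4\gamma/3$ at $\beta$. The derivative of $\log(X_*/(FW_*))$ then lies in $[0,3\epsilon_n]$. With $f=W_*/(X_*+W_*)$ and $y=\epsilon_n(\beta-z)\ge0$, integration gives

$$1\le4qf\le e^{3y},\qquad e^{2y}\le\frac{3s}{4\gamma}\le e^{4y}.$$

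Assume $\Delta\ge3\epsilon_n$. Then $s\le s_*\le(4\gamma/3)e^{4\epsilon_n}\le1$.

By (3), the simple policy $(s,sf)$ satisfies the risk condition. For large $n$, its coverage is at least $\gamma e^{2y}(4-e^{3y})/3\ge\gamma$. Its reference count is at most

$$\frac{4\gamma}3\,e^{7\epsilon_n(\beta-z)}\Big(1+\frac{1+\rho z}{4\kappa}\Big).$$

For large $n$ this expression increases with $z$, and at $\beta$ it equals $b_{\rm or}(\gamma)$.

It remains to realize this mixture without knowing $z$. Put

$$X=s_*(1+4\epsilon_nz)X_*,\qquad W=s_*(1+4\epsilon_nz)W_*,\qquad Z=(1+8\epsilon_nz)(X_*+W_*).$$

Their coefficients are positive and satisfy $X_k+W_k\le Z_k$ for $0\le k\le n+2$. In state $k$, use the simple policy $((X_k+W_k)/Z_k,\ W_k/Z_k)$.

After observing category $-$, move up with probability $2a/(\rho W_k)$. After observing $D$, move down with probability $a/W_k$. Suppress moves beyond the endpoints, and choose $a>0$ small enough that these are probabilities.

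Under the weights $Z_kz^k$, both flows between $k$ and $k+1$ equal $a\kappa\xi z^{k+1}/\rho$, by (4). The chain is irreducible, so these weights give its stationary law. Its stationary mixture is exactly $(s,sf)$.

Thus, for large $n$, $n+3$ states suffice whenever $\Delta\ge3Cn^3e_n(F)$. Theorem 4 now gives finiteness and the upper bound in (17). □

Since $A>1$,

$$c=2I(B)>2\int_B^\infty\frac{dx}{x^2-1}=\log(1/\beta).$$

Comparison of (9) and (17) shows that changing dependence has a strictly larger leading constant on every interval. On $\Theta$ the ratio is about $1.67$.

### 5.3 Primary readings and coin simulation

**Corollary 6 (strict memory value of the primary readings).** Restrict controllers to ignore $C,P$. Then Theorems 3 and 5 hold with $\kappa=1$, and both leading constants are strictly larger than without the restriction.

*Proof.* Split agreement into categories $+$ and $-$ with a private fair coin. This gives (1) with $\kappa=1$, and the proofs apply unchanged. For the comparison, note that

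$$\frac{1+z}{1-z}=\frac{1+(4-2/\kappa)q}{4q-1}.$$

Because $q/(4q-1)$ decreases in $q$, we have $\partial_\kappa B>\partial_\kappa A>0$. Also $B>A$. Hence $\beta$ and $B^2-A^2\sin^2\phi$ strictly increase with $\kappa$, so $\log(1/\beta)$ and $c$ strictly decrease. □

On $\Theta$, the rounded exponents are:

| Evidence retained | Fixed law: $c$ | Changing law: $\log(1/\beta)$ |
|---|---|---|
| All readings | $.6524$ | $.3916$ |
| References only | $.5779$ | $.3448$ |

The primary readings leave the memoryless frontier of [1] unchanged. Here they save asymptotically $11.4\%$ and $11.9\%$ of the states.

Now consider a randomized $S$-state automaton that reads independent $p$-coin tosses and halts almost surely with a bit.

**Corollary 7 (optimal finite-state simulation error).** Let $0<p_0<p_1<1$. Let $f$ be rational, with $0<f<1$ on $[p_0,p_1]$ but not throughout $(0,1)$. The infimum of $\max_{[p_0,p_1]}|\Pr_p(\text{output }1)-f(p)|$ is

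$$\exp\{-S/\Lambda+O(\mathcal E(S))\},$$

where $\Lambda$ is computed for $F=f/(1-f)$ in the coordinate $z=p/(1-p)$. For $f(p)=2p$ and $p_1<1/2$,

$$\frac1\Lambda=2(1-2p_1)\,\mathbf K\Big(\frac{1-2p_1}{1-2p_0}\Big).$$

*Proof.* Merge the halting states by output, return them to the start, and discard unreachable states. The output odds are the ratio of the stationary weights of the two halting states. As in Proposition 2, this ratio is $P(z)/Q(z)$, with nonnegative coefficients and degree at most $S+1$.

Conversely, take such $P,Q$ of degree at most $n$. Walk on $\{0,\dots,n\}$, going up on heads and down on tails, and suppress moves beyond the endpoints. The stationary weights are $z^k$. At state $k$, halt with output $1$ with probability $aP_k$ and with output $0$ with probability $aQ_k$. The walk mixes uniformly for $p\in[p_0,p_1]$, so the output odds tend uniformly to $P/Q$ as $a\downarrow0$.

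Small errors in odds and in probability are comparable on this interval, so (10) applies. For doubling, $F=2z/(1-z)$ and $(1+z)/(1-z)=1/(1-2p)$; use (11). □

Truncating the series for $2z/(1-z)$ gives only the exponent $\log((1-p_1)/p_1)$. As $p_1\uparrow1/2$ with $p_0$ fixed, the optimum exceeds it by a factor tending to $\pi/2$.

## 6. Resource interpretation and scope

At $\gamma=.7499$, $b=2$ and failure probability $.05$, the lower bound in [1, (14)] exceeds seven million calibration episodes. Theorem 3 reaches that coverage with four bits of memory and no training. Theorem 5 also reaches the budget $19\gamma/8$, at which the calibration requirement of [1] is infinite.

These comparisons involve different guarantees. The certificate of [1] covers each deployment episode on a good-training event. Contract (LC) covers averages, and individual states may violate the targets. The impossibility results of [1] therefore stand.

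The controller of Theorem 3 also has a finite-horizon guarantee. Start it in state $n$, where $h$ is largest, and take expectations in (8). For every horizon $H$, mode and adversary,

$$\mathbb E\langle C_m-10E_m\rangle_H\ge0,\qquad \mathbb E\langle C_m\rangle_H\ge\gamma-2n/H.$$

We prove no comparable convergence rate for the controller of Theorem 5.

Memory here counts only the states carried between episodes. Arbitrary real coin probabilities are free, as in [1]. The marginal accuracies, reference polarity and primary model are assumed known.

## 7. Attribution, reproducibility and review status

The episode model, category probabilities, mode-$\mathsf U$ inequalities and oracle cost come from [1]. The tree-theorem method in Proposition 2 is that of Leighton and Rivest [4]. Birth–death chains with prescribed polynomial stationary weights appear in [7]. The supporting-line viewpoint of Section 4 is in the spirit of Blackwell approachability [12]. The inequality $|P(z)|\le P(|z|)$ is combined with potential theory by Bergweiler and Eremenko [13], who study zero distributions. Inequality (16) resembles the finite-range inequalities for Müntz polynomials in [14], which also contains Markov's inequality.

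The additions are the exact state count (6), the approximation exponent (10), the classification in Theorem 5 and the two corollaries. We know of no earlier statement of them.

Attainment in Theorem 3 can be checked from the four entries of its table. The numerical values are evaluations of (6), (9), (11) and [1, (14)], and no proof depends on computation. The arguments have not been independently reviewed or formally verified.

Three questions remain open: the exact finite values of $S_{\rm fix}$, the changing-law frontier under a binding budget, and the exponent when the law changes without access to the controller's state.
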